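# Refundable Deposits with Impatient Players: The Limit Payoff Set and the Horizon It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salizzoni et al. (2026) showed that voluntary, self-funded deposits let a long finitely repeated game reproduce any play that Nash threats sustain with a strict margin. We determine how much further deposits can go at a fixed discount factor when public lotteries are available. Suppose that monitoring is perfect, or public and subject to an enforceability condition, and that no player is indifferent among all equilibria of the infinitely repeated game. Then, for all but countably many discount factors, the payoffs attainable with small deposits converge, as the horizon grows, to the whole set of perfect public equilibrium payoffs of the infinitely repeated game. With history-dependent deposits of any size, the limit is the corresponding set for the game with money burning. Examples show that the two hypotheses and the exceptional discount factors cannot be dropped. Under the same monitoring condition, an equilibrium with incentive margin $\varepsilon$ can be reproduced once the horizon is of order $1/\varepsilon^2$, and this order is optimal in the worst case over games with bounded payoffs. For Nash threats under perfect monitoring, the optimal order is $1/\varepsilon$.

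**Keywords:** Game theory; Repeated games; Deposits; Discounting; Perfect public equilibrium

## 1 Introduction

Two things limit what repeated interaction can achieve. One is impatience, which weakens future rewards and punishments. The other is a known final date, which can remove them altogether. Finite-horizon folk theorems set the first aside, and overcome the second when the stage-game has several equilibrium payoffs (Benoît and Krishna, 1985; Smith, 1995; Gossner, 1995; Hörner and Renault, 2023). At a fixed discount factor, the classical link between the two horizons is due to Fudenberg and Levine (1983): infinite-horizon equilibria are the limits of *approximate* equilibria of long finite games. The prisoner's dilemma shows that exact equilibria do not suffice.

Deposits are one way of neutralising the final date. Kandori (1992) studied finitely repeated games with terminal payoffs, and stakes posted before play appear in Gerber and Wichardt (2009) and Deng (2014). The closest work is that of Salizzoni et al. (2026), whose players make a voluntary payment in each period and receive at the end no more than they paid. They observe that small payments build a large stake at a small discounted cost, an idea that we use throughout. They prove that every sequence of pure action profiles sustained by Nash reversion with margin $\varepsilon$ can be reproduced once the horizon is of order $1/\varepsilon^2$. They leave imperfect monitoring open.

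For impatient players, Nash reversion is a serious restriction. The best equilibria may need harsher punishments, with which the punished player must herself comply (Abreu, 1988). We therefore ask what deposits can achieve when the discount factor is held fixed.

Our answer is that they remove the effect of the final date entirely, and add nothing beyond the ability to burn money. We allow public lotteries. We assume an enforceability condition, which is automatic under perfect monitoring, and that each player has two different equilibrium payoffs in the *infinitely* repeated game. For all but countably many discount factors, the payoffs attainable with small deposits then converge to the infinite-horizon equilibrium set at the same discount factor. If the amounts are unrestricted and may depend on the history, they converge to the equilibrium set of the infinitely repeated game with money burning. The finite-horizon equilibria are exact, mixed strategies are allowed, and there is no dimensionality condition.

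The difficulty is that punishments other than Nash reversion need collateral themselves, and they are used just when somebody has refused to post it. A counting argument resolves this. Along any history of unilateral deviations, at most one payment is missed per period, so at most one player misses more than half of her payments. Near the end, all the others have large stakes. They can then be made to deliver to the remaining player, through their actions, the continuation value that her own stake cannot fund.

We also determine how long the horizon must be. At a fixed discount factor, our construction needs order $1/(\varepsilon\rho)$ periods. Here $\varepsilon$ is an incentive margin, and $\rho$ is the least fraction of a player's individually rational payoff range that the equilibrium leaves unused. A family of two-player games shows that no scheme improves on this order, which is $1/\varepsilon^2$ at worst. For Nash threats we reduce the bound of Salizzoni et al. to order $1/\varepsilon$ and show that this too is optimal.

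Section 2 sets out the model. Section 3 contains the construction, its converse and the limit theorem. Section 4 treats the horizon. Section 5 gives four examples, including the exact minimal horizon for a prisoner's dilemma, and Section 6 concludes.

## 2 Environment and mechanism

### 2.1 The stage-game

There are $n\ge2$ players, with finite action sets $A^i$ and payoffs $r^i:A\to\mathbb R$, where $A=\prod_iA^i$. A profile $a$ generates a public signal $y$ in a finite set $Y$ with probability $\pi(y\mid a)$. Monitoring is *perfect* if $y=a$. We extend $r$ and $\pi$ to profiles of independent mixed actions.

We add constants to the payoffs so that every player's mixed minmax value is $0$, and write
$$R^i:=\max_a r^i(a),\qquad C:=\max_i\big(\max_a r^i(a)-\min_a r^i(a)\big).$$
Thus $0\le R^i\le C$ and $|r^i|\le C$. Our construction uses the following condition.

**Condition (M).** For each player $i$ there are mixed profiles $\overline\beta(i)$ and $\underline\beta(i)$ at which $i$ plays a best reply and receives $R^i$ and $0$, respectively. For each such profile $\beta$ and each $j\ne i$, there is $\psi^j_\beta:Y\to\mathbb R$ such that $\beta^j$ is a best reply to $\beta^{-j}$ under the payoff
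$$r^j(a)-\sum_y\pi(y\mid a)\,\psi^j_\beta(y).$$

We add a constant to $\psi^j_\beta$ so that this payoff is zero at $\beta$, and we let $L\ge C$ be a bound on all the $|\psi^j_\beta|$.

Under perfect monitoring, (M) holds with $\psi^j_\beta=r^j$ and $L=C$. It also holds if, at the profiles concerned, the vectors $\pi(\cdot\mid a^j,\beta^{-j})$, $a^j\in A^j$, are linearly independent. This is the individual full rank condition of Fudenberg, Levine and Maskin (1994).

### 2.2 The augmented finitely repeated game

Fix $\delta\in(0,1)$ and a horizon $T$. Each period has three steps.

1. A public lottery with finitely many outcomes is drawn.
2. At an *action node*, the players choose actions, and the signal is observed.
3. At a *deposit node*, the players simultaneously choose payments $p^i_t\ge0$, each from a finite menu that contains $0$. The payments are observed.

At the end, player $i$ receives a refund $w^i$ with $0\le w^i\le\sum_tp^i_t$. A *scheme* specifies the lotteries, menus and refunds as functions of the public history. Player $i$'s payoff is
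$$\sum_{t=1}^T\delta^{t-1}\big(r^i(a_t)-p^i_t\big)+\delta^{T-1}w^i,$$
and her *normalised* payoff is $1-\delta$ times this. The model of Salizzoni et al. is the case of perfect monitoring, no lotteries and fixed menus $\{0,d^i_t\}$. All our impossibility results therefore apply to it.

An *equilibrium* is a perfect public equilibrium: strategies, possibly mixed, depend only on the public history and are mutual best replies after every public history. Under perfect monitoring this is subgame perfection. We verify it by the one-shot deviation principle. For $\bar d\in(0,\infty]$, let $\mathcal D_T(\delta,\bar d)$ be the set of normalised equilibrium payoffs over all schemes whose menus contain no amount above $\bar d$.

A player's *stake* at a node is the sum of her earlier payments. Her *value* there is her expected payoff from that node onwards, including the whole refund, discounted to the current period.

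**Lemma 1.** *Consider an equilibrium of any scheme, and a node in period $T-k$ at which player $i$ has stake $s$. Put $M:=R^i\sum_{\tau=1}^k\delta^\tau+\delta^ks$. Her value lies in $[0,R^i+M]$ at an action node and in $[0,M]$ at a deposit node. Every amount $p$ that she pays there with positive probability satisfies $(1-\delta^k)p\le M$.*

*Proof.* She secures $0$ by always playing a stage best reply and paying nothing. Her stage payoffs are at most $R^i$, and her refund is at most $s$ plus her further payments. Each further payment costs at least the present value of its refund. In particular, paying $p$ now yields at most $M-(1-\delta^k)p$. All the bounds follow. ∎

### 2.3 The infinite-horizon benchmark

We describe infinite-horizon equilibria recursively, following Abreu, Pearce and Stacchetti (1990). A *plan* consists of a set $X$ of states, an initial lottery $q_0$ on $X$, and, for each state $x$ and signal $y$:

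- a mixed action profile $\alpha(x)$;
- a vector $f(x,y)\in\mathbb R^n_{\ge0}$ of amounts to be burnt;
- a lottery $q(x,y)$ for the next state.

Lotteries have finite support and $f$ is bounded. Writing $V(q)$ for the expectation of $V$ under $q$, the values of the plan are the unique bounded solution of
$$V(x)=r(\alpha(x))+\sum_y\pi(y\mid\alpha(x))\,W(x,y),\qquad W(x,y)=-f(x,y)+\delta V(q(x,y)).\tag{1}$$
Its *payoff* is $(1-\delta)V(q_0)$.

The plan is an *equilibrium plan with margin* $\varepsilon\ge0$ if each $V^i$ attains its minimum $U^i$ at some state $x^i$ and, for all $x$, $y$ and $i$,
$$\alpha(x)\text{ is a Nash equilibrium of the game }\ a\mapsto r(a)+\sum_y\pi(y\mid a)W(x,y),\tag{2}$$
$$W^i(x,y)\ge\delta U^i+\varepsilon.\tag{3}$$

Let $E^{\rm burn}(\delta)$ be the set of payoffs of equilibrium plans, and $E(\delta)$ the set of payoffs of those with $f\equiv0$. Then $E(\delta)$ is the usual set of perfect public equilibrium payoffs with public randomisation (see Mailath and Samuelson, 2006, Chapter 7). The set $E^{\rm burn}(\delta)$ is its counterpart when players can publicly burn money after each signal, a refusal by $i$ being answered by a move to $x^i$. Goldlücke and Kranz (2012) study a related model that also has transfers. Our proofs use only the definitions just given.

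Applying (2) and (3) at $x^i$, with a stage best reply as the deviation, gives $U^i\ge\delta U^i+\varepsilon$. Together with (1) and (3), this yields
$$\frac{\varepsilon}{1-\delta}\le U^i\le V^i(x)\le\frac{R^i}{1-\delta},\qquad W^i(x,y),\ f^i(x,y)\in\Big[0,\frac{\delta R^i}{1-\delta}\Big].\tag{4}$$
When $\varepsilon>0$, we define the *headroom* of the plan by
$$\rho:=\min_i\Big(1-\frac{(1-\delta)(\sup_xV^i(x)-U^i)}{R^i}\Big).$$
By (4), $\varepsilon/C\le\rho\le1$.

### 2.4 Which payoffs have a positive margin?

Many equilibria have no margin, because some signal sends a player to her worst continuation. A little spare patience creates one. The next lemma uses the standard device of lowering the effective discount factor with a public lottery (compare Abreu, Pearce and Stacchetti, 1990; Ellison, 1994).

**Lemma 2.** *Take an equilibrium plan at $\delta'<\delta$, with values $V$ and minima $U$. Replace each $q(x,y)$ by $(\delta'/\delta)\,q(x,y)+(1-\delta'/\delta)\,q_0$. The result is an equilibrium plan at $\delta$, with the same payoff and with margin $(\delta-\delta')\min_i\big(V^i(q_0)-U^i\big)$.*

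*Proof.* Put $\Delta:=(\delta-\delta')V(q_0)/(1-\delta)$. Substitution in (1) shows that the new values are $V+\Delta$ and $W+\Delta$, so (2) is preserved. The new payoff is $(1-\delta)(V(q_0)+\Delta)=(1-\delta')V(q_0)$. Since $W\ge\delta'U$,
$$(W+\Delta)-\delta(U+\Delta)\ge(\delta-\delta')\big(V(q_0)-U\big).\qquad∎$$

Let $\mathcal E$ stand for either $E$ or $E^{\rm burn}$. By Lemma 2, $\mathcal E(\delta)$ increases with $\delta$. Call $\delta$ *regular for* $\mathcal E$ if $\bigcup_{\delta'<\delta}\mathcal E(\delta')$ is dense in $\mathcal E(\delta)$.

**Proposition 3.** *All but countably many $\delta$ are regular for $\mathcal E$. If $\delta$ is regular and no player's payoff is constant on $\mathcal E(\delta)$, then the payoffs of equilibrium plans with positive margin are dense in $\mathcal E(\delta)$. When $\mathcal E=E$, this holds with plans that burn nothing.*

*Proof.* If $\delta$ is not regular, some open ball with rational centre and radius meets $\mathcal E(\delta)$ but meets no $\mathcal E(\delta')$ with $\delta'<\delta$. Two different discount factors cannot share such a ball. This proves the first claim.

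For the second, fix $v\in\mathcal E(\delta)$. By regularity, $\bigcup_{\delta'<\delta}\mathcal E(\delta')$ contains a point $v_0$ as close to $v$ as we wish. For each $i$, it also contains two points with different $i$th coordinates. These $2n+1$ points lie in a common $\mathcal E(\delta')$ with $\delta'<\delta$.

Take the disjoint union of their plans. It is an equilibrium plan, since the values are unchanged and the minima can only fall. Let $q_0$ mix the $2n+1$ initial lotteries with positive weights, almost all the weight going to that of $v_0$. The payoff is close to $v$, and $V^i(q_0)>U^i$ for every $i$. Now apply Lemma 2. ∎

## 3 Main result

We first show that every equilibrium plan with a positive margin can be reproduced up to and including the last period.

**Theorem 4.** *Assume (M). Take an equilibrium plan at $\delta$ with payoff $v$, margin $\varepsilon>0$ and headroom $\rho$. Let $K$ be the least positive integer with $\delta^K\le\rho$. For every $d\in(0,\varepsilon]$ and every*
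$$T\ \ge\ K+\frac{6L}{(1-\delta)^2\rho\,d},$$
*there are a scheme and an equilibrium in which the actions and signals of all $T$ periods have the same joint distribution as under the plan. Each player $i$ has a normalised payoff in $[v^i-d,v^i]$.*

*If the plan burns nothing, the menus are $\{0,d\}$ in the first $T-K$ periods and $\{0\}$ afterwards. In that case each player recovers, on the equilibrium path, all but at most $L/(1-\delta)$ of her payments.*

*Proof.* Put
$$m:=T-K,\qquad H:=\frac L{1-\delta},\qquad B:=\frac{3H}{(1-\delta)\rho}.$$
Then $md\ge2B$ and $\delta^{K-1}\ge\rho$. By (4), every coordinate of $V$, $W$ and $f$ lies in $[0,H]$.

*The collection phase.* The first lottery draws $x_1$ from $q_0$. In each period $t\le m$ the players play $\alpha(x_t)$. After the signal $y_t$, player $i$ is offered the menu $\{0,\,d+f^i(x_t,y_t)\}$, and her strategy is to pay. There are three possible continuations.

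- If everybody pays, $x_{t+1}$ is drawn from $q(x_t,y_t)$.
- If player $i$ alone refuses, then $x_{t+1}=x^i$.
- If two or more players refuse in the same period, the scheme is *abandoned*. All refunds are then zero, and the menus are $\{0,d\}$ until period $m$. The players repeat a fixed stage-game Nash equilibrium and pay nothing.

After period $m$ all menus are $\{0\}$. Play after abandonment is clearly an equilibrium, and no one-shot deviation causes abandonment. From now on we consider only histories at which the scheme has not been abandoned.

Let player $i$'s *credit* $b^i$ be $d$ times the number of payments that she makes in the collection phase. It is at most her stake. Call her *short* if $b^i<B$. At most one player refuses in each period, so $b^i+b^j\ge md\ge2B$ whenever $i\ne j$. Hence at most one player is short.

*The final phase.* A short player receives no refund. Every other player $j$ receives
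$$w^j=b^j-\delta^{1-K}P^j,$$
where the penalty $P^j$, defined below, always lies in $[0,3H/(1-\delta)]$. Since $\delta^{1-K}P^j\le B\le b^j$, the refund is feasible. There are two cases.

Suppose first that nobody is short. The players and the lotteries continue to follow the plan, and
$$P^j:=\sum_{t=m+1}^{T-1}\delta^{t-m-1}f^j(x_t,y_t)+\delta^{K-1}\big(H-W^j(x_T,y_T)\big)\ \in\ \Big[0,\frac H{1-\delta}\Big].$$
By (1) and backward induction, $j$'s value at an action node of period $t>m$ is
$$V^j(x_t)+\delta^{T-t}(b^j-H)-\sum_{\tau=m+1}^{t-1}\delta^{\tau-t}f^j(x_\tau,y_\tau).$$
Her value at the following deposit node is the same expression with $W^j(x_t,y_t)$ in place of $V^j(x_t)$. The other terms do not depend on $y_t$, so by (2) no deviation is profitable.

Suppose next that player $i$ is short. Along with $x_{m+1}$, the lottery of period $m+1$ draws a profile $\beta$. Given $x_{m+1}$, it is $\overline\beta(i)$ with probability
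$$\lambda:=\frac{(1-\delta)\big(V^i(x_{m+1})-U^i\big)}{(1-\delta^K)R^i}\ \le\ \frac{1-\rho}{1-\delta^K}\ \le\ 1,$$
and $\underline\beta(i)$ otherwise. The players play $\beta$ in all $K$ remaining periods, whatever happens. For $j\ne i$, set
$$P^j:=2H-V^j(x_{m+1})+\sum_{t=m+1}^T\delta^{t-m-1}\psi^j_\beta(y_t)\ \in\ [0,3H].$$
Player $i$ plays a stage best reply and cannot affect her future payoffs. Given $x_{m+1}$, she expects $\lambda R^i(1-\delta^K)/(1-\delta)=V^i(x_{m+1})-U^i$. Up to a constant, each $j\ne i$ maximises the discounted sum of $r^j(a_t)-\psi^j_\beta(y_t)$. By (M), playing $\beta^j$ is optimal and gives this sum expectation zero.

In both cases the final phase is an equilibrium. Given $x_{m+1}$ and the credit vector $b$, its expected value to player $j$ is $V^j(x_{m+1})+\kappa^j(b)$, where
$$\kappa^j(b):=\begin{cases}\delta^{K-1}(b^j-H)&\text{if nobody is short,}\\ \delta^{K-1}b^j-2H&\text{if a player other than }j\text{ is short,}\\ -U^j&\text{if }j\text{ is short.}\end{cases}$$
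Let $e_j$ be the $j$th unit vector. If $b$ and $b-de_j$ each have at most one short player, then
$$\kappa^j(b-de_j)\le\kappa^j(b).\tag{5}$$
This is immediate unless $j$ is short at $b-de_j$ but not at $b$. In that case nobody is short at $b$, so $\kappa^j(b)\ge0\ge-U^j$.

*Incentives in the collection phase.* At a node of period $t\le m$, let $b$ be the credit vector that results if everybody pays in periods $t,\dots,m$. It depends only on who refused in earlier periods. Put
$$\theta^j_t(b):=-d\sum_{\tau=t}^m\delta^{\tau-t}+\delta^{m+1-t}\kappa^j(b).$$
By (1) and backward induction, $j$'s value is $V^j(x_t)+\theta^j_t(b)$ at the action node and $W^j(x_t,y_t)+\theta^j_t(b)$ at the deposit node. As $\theta^j_t(b)$ does not depend on $y_t$, (2) rules out a profitable change of action. If $j$ refuses to pay and conforms afterwards, she obtains
$$\delta U^j+d+\theta^j_t(b-de_j)\ \le\ W^j(x_t,y_t)+\theta^j_t(b),$$
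by (3), (5) and $d\le\varepsilon$. The strategies therefore form an equilibrium.

*The outcome.* On the equilibrium path everybody pays and nobody is short, so the plan is followed in all $T$ periods. Player $j$'s payoff is
$$V^j(q_0)-d\sum_{t=1}^m\delta^{t-1}+\delta^{T-1}(md-H).$$
The last term lies between $0$ and $d\sum_{t\le m}\delta^{t-1}$, so her normalised payoff is in $[v^j-d,v^j]$. If $f\equiv0$, her refund is $md-H+W^j(x_T,y_T)\ge md-H$. ∎

### 3.1 What deposits cannot achieve

A refund that lies far in the future is worth almost nothing, so an early deposit acts as burnt money. The next result makes this precise, in the spirit of Fudenberg and Levine (1983). It holds for every game and every $\delta$.

**Proposition 5.** *Let $T_\ell\to\infty$, and let $v_\ell\in\mathcal D_{T_\ell}(\delta,\bar d_\ell)$ converge to $v$. Then $v\in E^{\rm burn}(\delta)$. If $\bar d_\ell\to0$, then $v\in E(\delta)$.*

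*Proof.* Fix a scheme and an equilibrium for each $v_\ell$. Call a sequence of action nodes from these games *remote* if the number $k$ of later periods tends to infinity and each player's stake $s^i$ satisfies $\delta^ks^i\to0$. Along such a sequence, $\ell\to\infty$ as well.

Let $Z$ be the set of limits of value vectors along remote sequences. By Lemma 1 the values along a remote sequence are bounded, and $Z\subseteq\prod_i[0,R^i/(1-\delta)]$. A diagonal argument shows that $Z$ is closed. Along any remote sequence the distance from the values to $Z$ tends to zero, since otherwise a subsequence would have a limit outside $Z$. Any choice of first-period action nodes, one from each game, is remote. Hence $Z$ is non-empty and $v\in\operatorname{co}Z$.

Fix $z\in Z$ and a remote sequence, indexed by $\nu$, whose values tend to $z$. Let $\alpha_\nu$ be the profile played at the $\nu$th node. Fix a signal $y$. Consider the next-period action nodes reached after $y$ when each player pays either zero or an amount that she chooses with positive probability. By Lemma 1 these amounts are bounded uniformly for large $\nu$. Every selection of such successors is therefore remote, so their values approach $Z$ uniformly.

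The value vector at the deposit node after $y$ is $-f_\nu(y)+\delta z_\nu(y)$. Here $f_\nu(y)$ is the vector of expected payments, and $z_\nu(y)$ is an average of the values of these successors. Since player $i$ could pay zero,
$$-f^i_\nu(y)+\delta z^i_\nu(y)\ \ge\ \delta\min_{u\in Z}u^i-o(1).\tag{6}$$
Pass to a subsequence along which $\alpha_\nu$ and all the $f_\nu(y)$ and $z_\nu(y)$ converge. Call the first two limits $\alpha(z)$ and $f(z,y)$. The third lies in $\operatorname{co}Z$, so it is the mean of a finitely supported lottery $q(z,y)$ on $Z$. By Lemma 1, $f^i(z,y)\le\delta R^i/(1-\delta)$. If $\bar d_\ell\to0$, then $f(z,y)=0$.

Doing this for each $z$ defines a plan with state set $Z$. Passing to the limit in the equations for the values shows that $V(z)=z$ solves (1). The equilibrium conditions at the action nodes give (2), and (6) gives (3) with $\varepsilon=0$. The minima are attained because $Z$ is compact.

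It remains to record the normalisation. The values above are unnormalised, so the point of $\operatorname{co}Z$ obtained from the first-period nodes is, in those units, $v/(1-\delta)$. Taking $q_0$ with this mean gives the plan payoff $v$. ∎

### 3.2 The limit payoff set

**Theorem 6.** *Assume (M). The following limits, as $T\to\infty$, hold in Hausdorff distance.*

*(a) Suppose that $\delta$ is regular for $E$ and that no player's payoff is constant on $E(\delta)$. If $\bar d_T\to0$ and $T\bar d_T\to\infty$, then*
$$\mathcal D_T(\delta,\bar d_T)\longrightarrow E(\delta).$$

*(b) Suppose that $\delta$ is regular for $E^{\rm burn}$ and that no player's payoff is constant on $E^{\rm burn}(\delta)$. Then*
$$\mathcal D_T(\delta,\infty)\longrightarrow E^{\rm burn}(\delta).$$

*The regularity requirements exclude only countably many $\delta$.*

*Proof.* The last statement is part of Proposition 3. Let $\mathcal E(\delta)$ be the proposed limit and fix $\xi>0$. The sets $\mathcal D_T$ are uniformly bounded by Lemma 1. By Proposition 5, they lie within $\xi$ of $\mathcal E(\delta)$ for all large $T$.

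Conversely, $\mathcal E(\delta)$ is bounded. By Proposition 3 there are finitely many equilibrium plans with positive margin such that every point of $\mathcal E(\delta)$ is within $\xi/2$ of one of their payoffs. In case (a) they burn nothing. Take $d=\bar d_T$ in case (a) and $d=T^{-1/2}$ in case (b). For all large $T$, Theorem 4 applies to each of these plans and gives a point of $\mathcal D_T$ within $\xi/2$ of its payoff. ∎

The hypothesis that no payoff is constant is the infinite-horizon analogue of the distinct equilibrium payoffs required by Benoît and Krishna (1985). It holds in both parts whenever the theorem of Salizzoni et al. applies to some sequence, since that sequence gives every player more than her worst stage-game equilibrium payoff.

## 4 Optimal horizons

For fixed $\delta$ and $L$, Theorem 4 with $d=\varepsilon$ needs a horizon of order $1/(\varepsilon\rho)$. As $\rho\ge\varepsilon/C$, this is $O(1/\varepsilon^2)$. We now show that both factors are needed.

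Let $\Gamma(g,\varepsilon)$ be the following game, with perfect monitoring. Player 1 chooses the row.

| | reward | punish |
|---|---|---|
| **work** | $1-g,\ 2\varepsilon$ | $-g,\ 2\varepsilon$ |
| **shirk** | $1,\ 2\varepsilon$ | $0,\ -1$ |
| **sabotage** | $1,\ 0$ | $0,\ -1$ |

For $0<g\le1$ and $0\le\varepsilon\le1/2$, both minmax values are $0$. Moreover $R^1=1$, $R^2=2\varepsilon$ and $C\le2$.

**Theorem 7.** *Let $\delta=1/2$ and $0<2\varepsilon\le\rho<1/4$. The game $\Gamma(1-2\rho,\varepsilon)$ has an equilibrium plan with no burning, margin $\varepsilon$ and headroom $\rho$, in which player 1 works in the first period. This plan can be reproduced whenever $T\ge49/(\varepsilon\rho)$. If $T\le1/(64\varepsilon\rho)$, then no equilibrium of any scheme has player 1 work in the first period with positive probability.*

*Proof.* The plan has three states $x,x',x''$, which prescribe (work, punish), (shirk, reward) and (sabotage, reward), respectively. It starts at $x$. The next state is always $x'$, unless player 1 fails to work at $x$. In that case it is $x$ with probability $1-\rho$ and $x'$ with probability $\rho$. The values are
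$$V(x)=(2\rho,4\varepsilon),\qquad V(x')=(2,4\varepsilon),\qquad V(x'')=(2,2\varepsilon).$$
After a failure to work at $x$ we have $W=(2\rho-\rho^2,2\varepsilon)$, and otherwise $W=(1,2\varepsilon)$.

At $x$, working gives player 1 the value $2\rho$, and any other action gives $2\rho-\rho^2$. Every other prescribed action is a stage best reply and has no effect on $W$. Thus (2) holds. Since $\delta U=(\rho,\varepsilon)$ and $\rho-\rho^2\ge\varepsilon$, so does (3). The headroom is $\min\{\rho,1/2\}=\rho$. Theorem 4, with $L=2$ and $d=\varepsilon$, gives the threshold $K+48/(\varepsilon\rho)\le49/(\varepsilon\rho)$.

For the lower bound, fix any scheme with $T\le1/(64\varepsilon\rho)$ and any equilibrium. Call a node *ordinary* if each past payment of player 2 had positive probability under her strategy at the node where it was made.

Suppose that player 2 has stake $s$ at a deposit node of period $T-k$, with $k\ge1$. By Lemma 1, an equilibrium payment $p$ satisfies
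$$s+p\le\frac{s}{1-2^{-k}}+2\varepsilon\le\frac{s+2\varepsilon}{1-2^{-k}}.$$
Now $\prod_{k\ge1}(1-2^{-k})\ge\frac12\big(1-\sum_{k\ge2}2^{-k}\big)=\frac14$. Hence her stake is at most $8\varepsilon T$ at every ordinary node.

Let $k_0$ be the largest integer with $2^{-k_0}>2\rho$, so that $2^{-k_0}\le4\rho$. At an ordinary deposit node of period $T-k$ with $k\ge k_0$, Lemma 1 places player 2's value between $0$ and
$$2\varepsilon+32\varepsilon\rho T\le2\varepsilon+\tfrac12<1.$$
Punishing a player who does not work costs her at least $1$. We obtain:

$(*)$ At an ordinary action node of period $T-k$ with $k\ge k_0$, if player 1 works with probability zero, then player 2 rewards with probability one.

We prove by induction on $k$ that player 1 works with probability zero at every ordinary action node of period $T-k$ at which she has no stake. Working costs her $g=1-2\rho$ whatever player 2 does. It therefore suffices to show that her values at the following deposit nodes lie in an interval of length less than $g$.

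If $k\le k_0$, Lemma 1 places them in $[0,1-2^{-k}]$, and $1-2^{-k}<g$. If $k>k_0$, paying nothing takes her almost surely to an ordinary action node at which she again has no stake. By induction and $(*)$, she does not work there and is rewarded, so her value there is at least $1$. Her values at the deposit nodes thus lie in $[1/2,1]$, and $1/2<g$. This completes the induction, which covers the first period. ∎

Taking $\rho=2\varepsilon$ gives the lower bound $T>1/(128\varepsilon^2)$.

Nash threats are cheaper, because they need no collateral. The strategies of Salizzoni et al. (2026, Theorem 3) in fact work with a horizon of order $1/\varepsilon$. In the next statement, $r^{i,\rm NE}$ is player $i$'s worst stage-game equilibrium payoff, and (7) is their margin condition.

**Proposition 8.** *Suppose that monitoring is perfect, that $\varepsilon>0$, and that a sequence $(a_t)$ of pure profiles satisfies, for all $i$ and $t$,*
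$$\sum_{\tau\ge t}\delta^{\tau-t}r^i(a_\tau)\ \ge\ \max_{a^i}r^i(a^i,a^{-i}_t)+\frac{\delta\,r^{i,\rm NE}}{1-\delta}+\varepsilon.\tag{7}$$
*If $T\ge C/((1-\delta)^2\varepsilon)$, then $(a_1,\dots,a_T)$ is the equilibrium play of a scheme with a constant deposit and no lotteries.*

*Proof.* Each player pays $d:=C/((1-\delta)T)\le(1-\delta)\varepsilon$ in every period. Everything is refunded if nobody deviates, and nothing otherwise. After the first deviation, the players pay nothing and repeat the deviator's worst stage-game equilibrium, with ties between deviators broken by index. This continuation is an equilibrium.

By (7), conforming in period $t$ is better than deviating at either node by at least
$$\varepsilon-\frac{\delta^{T+1-t}C}{1-\delta}-\frac d{1-\delta}+\frac{\delta^{T-t}C}{1-\delta}\ \ge\ 0.$$
The last three terms account for the truncation, the deposits and the refund. ∎

The first example below shows that this order is optimal.

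## 5 Examples

### 5.1 Repeated prisoner's dilemma

Each of two players can cooperate, which costs her $c\in(0,1)$ and gives the other $1$, or defect, which does nothing. Monitoring is perfect. Mutual cooperation is an infinite-horizon equilibrium outcome exactly when $\delta\ge c$. Salizzoni et al. compute the minimal horizon for their schemes numerically. We find it in closed form, over all schemes and all mixed equilibria.

**Proposition 9.** *Put $\gamma:=\max\{\delta-c,0\}$. Every $v\in\mathcal D_T(\delta,\infty)$ satisfies*
$$v^1+v^2\le2(1-\delta)T\gamma/\delta.$$
*Some scheme has an equilibrium in which both players cooperate in every period if and only if $\delta>c$ and $T\ge\delta/(\delta-c)$.*

*Proof.* Fix an equilibrium and an action node. Let $S$ be the sum of the two values there, and let $\mu\le2$ be the expected number of cooperators. Let $\omega$ be the expected sum of the values at the following deposit node.

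Values are non-negative. A player who cooperates with positive probability must therefore expect at least $c$ at the deposit node when she does so. Hence $\omega\ge c\mu$. As $S=(1-c)\mu+\omega$,
$$\delta S=\omega+\delta(1-c)\mu-(1-\delta)\omega\ \le\ \omega+(\delta-c)\mu\ \le\ \omega+2\gamma.\tag{8}$$

We claim that at a deposit node of period $T-k$ with total stake $s$, the values sum to at most $s+2k\gamma$. For $k=0$ this follows from the bound on refunds. For $k\ge1$, suppose that the current payments total $p$. By (8) and induction, the resulting sum is at most
$$-p+\big(s+p+2(k-1)\gamma\big)+2\gamma=s+2k\gamma.$$

In the first period we therefore have $\omega\le2(T-1)\gamma$ and $\delta S\le2T\gamma$. This is the payoff bound. If both players cooperate in that period, then $2c\le2(T-1)\gamma$, which forces $\delta>c$ and $T\ge\delta/(\delta-c)$.

Conversely, suppose that these inequalities hold. Ask each player for $d:=c/(T-1)\le\delta-c$ in periods $1,\dots,T-1$. Refund $c$ to each if nobody deviates. After a deviation, refund nothing, and let both defect and pay nothing. The on-path values at deposit nodes satisfy $W_T=c$ and, by induction,
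$$W_t=-d+\delta(1-c+W_{t+1})\ge\delta-d\ge c.$$
Neither defecting nor refusing to pay is therefore profitable. ∎

The margin in (7) is $\varepsilon=(\delta-c)/(1-\delta)$. The minimal horizon is thus $\lceil\delta/((1-\delta)\varepsilon)\rceil$, which matches the order in Proposition 8.

The example also shows that regularity cannot be dropped from Theorem 6. At $\delta=c$, the set $E(\delta)$ contains both $(0,0)$ and $(1-c,1-c)$, whereas $\mathcal D_T(\delta,\infty)=\{(0,0)\}$ for every $T$.

### 5.2 A duopoly beyond Nash threats

The following symmetric game and its punishments are from Abreu (1988). Monitoring is perfect.

| | low | medium | high |
|---|---|---|---|
| **low** | $10,10$ | $3,15$ | $0,7$ |
| **medium** | $15,3$ | $7,7$ | $-4,5$ |
| **high** | $7,0$ | $5,-4$ | $-15,-15$ |

The unique stage-game equilibrium is (medium, medium). Nash threats sustain (low, low) forever only if $\delta\ge5/8$.

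At $\delta'=4/7$, punish any unilateral deviation by player 1 with one period of (medium, high), followed by (low, medium) forever. Treat player 2 symmetrically. The punished player's value is $0$. On the path, a deviation gains $5$ and forfeits $40/3$. The punished player gains $4$ by deviating and forfeits $4$. The punisher gains at most $2$ and forfeits $20$. This is therefore an equilibrium plan.

For every $\delta>4/7$, Lemma 2 gives it a positive margin without changing its path. By Theorem 4, arbitrarily small deposits then sustain (low, low) in every period of every sufficiently long game.

### 5.3 A player with a constant payoff

Consider $\Gamma(1,0)$ with any $\delta\ge1/2$. Let the players repeat (work, punish) until player 1 works, and play (shirk, reward) from then on. Player 1's initial value is $u=(2\delta-1)/(1-\delta)\ge0$, and a deviation gives her $\delta u\le u$. All other prescribed actions are stage best replies that do not affect future play. Hence $(2\delta-1,0)\in E(\delta)$. Player 2 receives $0$ in every equilibrium.

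Nevertheless, $\mathcal D_T(\delta,\infty)=\{(1-\delta^T,0)\}$ for all $T$. We show by induction that, at an action node of period $T-k$ with no stakes, the values are $(\sum_{\tau=0}^k\delta^\tau,0)$.

At each following deposit node, Lemma 1 shows that player 2 has value $0$, and that she pays nothing if $k\ge1$. By paying nothing, player 1 obtains $\sum_{\tau=1}^k\delta^\tau$, which is her upper bound in Lemma 1. Continuation values thus do not depend on the actions, and the players play a stage-game equilibrium. Every such equilibrium pays $(1,0)$, which completes the induction.

Without the hypothesis that no payoff is constant, both parts of Theorem 6 therefore fail on a whole interval of discount factors.

### 5.4 An unenforceable punishment

Each of two players can reward the other, which is free and gives the other $1$. She can instead punish, which costs her $1$ and gives the other nothing. The signal reveals only whether both punished. Condition (M) fails, because at the minmax profile against $i$ she rewards, and the signal then says nothing about the punisher.

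Let $\delta\ge1/2$. Mutual reward forever gives $(1,1)\in E(\delta)$. Alternatively, the players can punish until the signal shows that both have done so, and reward afterwards. By the calculation of Section 5.3, this gives $(2\delta-1,2\delta-1)\in E(\delta)$. No player's payoff is therefore constant on $E(\delta)$.

Yet $\mathcal D_T(\delta,\infty)=\{(1-\delta^T,1-\delta^T)\}$. We show by induction that both players reward at every action node of period $T-k$ at which some player $i$ has no stake. By Lemma 1 and the induction hypothesis, her value at each following deposit node is $\sum_{\tau=1}^k\delta^\tau$, which she obtains by never paying. She therefore rewards. The signal then does not depend on her opponent's action, so he rewards too, however large his stake. Thus (M) cannot be dropped from Theorem 6.

## 6 Conclusion

With public lotteries, enforceability and no player indifferent among all infinite-horizon equilibria, small deposits close the gap between long finite and infinite repetition at all but countably many discount factors. Larger, history-dependent deposits add exactly what money burning adds. The worst-case horizon has order $1/\varepsilon$ for Nash threats and $1/\varepsilon^2$ for general equilibria.

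Three questions remain. Our construction uses public lotteries, and we do not know the limit set without them. For uncapped amounts that must be fixed in advance, our results only place the limit between $E(\delta)$ and $E^{\rm burn}(\delta)$. Finally, Lemma 2 does not carry over directly to stochastic games, where the value of a restart depends on a state that the players influence.
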